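\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title[Optimal clocks in execution]{Optimal clocks in execution with multiplicative price impact: a two-thirds law for inattention}
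\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An agent liquidates a position under multiplicative price impact over an infinite horizon. She sees the market, and can sell, only at dates of her own choosing, and she pays a fee $c$ for each date. For a geometric Brownian price, and more generally for a price driven by smooth nondegenerate diffusion factors on a torus, we prove that her loss is $\kappa\Lambda c^{2/3}+o(c^{2/3})$ as $c\to0$. Here $\Lambda$ is an explicit functional of the frictionless strategy. The constant $\kappa$ is universal, and is characterised by a one-dimensional Bellman equation without parameters, which also yields asymptotically $\eps$-optimal clocks. The same law holds for finite-fuel singular control problems with bounded Lipschitz coefficients, started in the waiting region, under a uniform nondegenerate smooth-fit condition. In the geometric Brownian model, every clock independent of the price loses at least a constant times $c^{1/2}$.
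\end{abstract}

\maketitle

\section{Introduction}

A large order is worked in separate steps, so an execution algorithm needs a clock as well as a rule for quantities. In the multiplicative impact model of Guo and Zervos \cite{GZ}, the agent watches the price continuously and sells just enough to keep it below a barrier. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} restricted her decisions to the jump times of an independent Poisson process, and solved the resulting problem explicitly. They motivate this clock by rational inattention, and suggest that it should reflect the state of the market. In their analysis, however, it is given in advance. This paper asks which clock the agent would choose, and how much she loses with the best one.

We suppose that each visit to the market costs a fee $c$. At a visit the agent observes the market, sells as many shares as she wishes, and fixes the date of her next visit. Between visits she neither observes nor trades. Let $V_c$ be her value net of fees, and let $V$ be the frictionless value. We allow the rate of return $\mu$ and the volatility to depend on a factor $\Theta$, which moves on a torus, with smooth and jointly nondegenerate dynamics. The frictionless strategy $\xi^*$ then keeps the price below a barrier $F(\Theta)$. If the initial price is not above this barrier, we prove that
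\begin{equation}\label{intro}
V-V_c=\kappa\,(\lambda c)^{2/3}\,\E\int_0^\infty \e^{-\delta t}\bigg(\frac{(\delta-\mu(\Theta_t))F(\Theta_t)-\delta\Cs}{\varsigma(\Theta_t)^2}\bigg)^{1/3}\diff\xi^*_t+o(c^{2/3}).
\end{equation}
Here $\lambda$ is the impact parameter, $\Cs$ the cost per share, $\delta$ the discount rate, and $\varsigma$ the volatility of the ratio of price to barrier. The number $\kappa$ does not depend on the model.

The exponent separates chosen clocks from given ones. For a geometric Brownian price, every clock independent of the price loses at least a constant times $c^{1/2}$. This includes Poisson clocks, Erlang clocks and constant intervals. Put in terms of a budget $N$ for the expected discounted number of visits, the Poisson clock of \cite{HMP} has a loss of order $N^{-1}$, while the best clock has a loss of order $N^{-2}$. The clocks that we construct tick at intervals of order $c^{2/3}$ when the price is within a distance of order $c^{1/3}$ of the barrier, and slow down as the price moves away.

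Control with costly inspections was studied by Anderson and Friedman \cite{AF}. In economics, agents who choose their next observation date appear in Duffie and Sun \cite{DS}, Reis \cite{Reis}, Alvarez, Lippi and Paciello \cite{ALP}, and Abel, Eberly and Panageas \cite{AEP}. For a smooth tracking objective, as in \cite{Reis}, the loss is of order $c^{1/2}$. In sequential analysis, Bayraktar and Kravitz \cite{BK} and Dyrssen and Ekstr\"om \cite{DE} treat chosen observation dates by dynamic programming, and \cite{BK} proves convergence to the continuously observed problem. For given clocks in optimal stopping, see Dupuis and Wang \cite{DW1,DW2}, who obtain first-order expansions in one dimension, and Saarinen and Taipale \cite{ST}. The cube-root scale is familiar from fixed transaction costs under continuous observation \cite{MO}. There each fee pays for a trade, whereas our agent also pays for visits at which she finds nothing to do. We know of no earlier determination of the order, or of the leading coefficient, of the loss from costly observation in singular control.

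The proof follows the plan of small-cost expansions \cite{SoT,AMS}, which rests on a limiting problem and on perturbed test functions \cite{Ev}. In our case the limiting equation is nonlocal, and the waiting times are not confined to one scale. We construct a solution with linear growth, whose slope at infinity is $-\kappa$. We then modify it far from the barrier in two ways. One gives a lower bound on the loss that is valid for waits of any length, and the other gives a strategy. The argument uses only a smooth-fit property of the frictionless problem, so we carry it out for all finite-fuel problems with that property. We do not obtain a closed form for $\kappa$.

Section \ref{model} describes the model and its smooth-fit property. Section \ref{HJB} introduces the limiting equation, proves the main result (Theorem \ref{main}), and makes the comparison with given clocks. The Appendix contains the proofs of the technical results.

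\section{Market impact model}\label{model}

We work on a filtered probability space, satisfying the usual conditions, with a $d$-dimensional Brownian motion $W$. The initial $\sigma$-field may carry independent randomisation. The unaffected price is $X^0=\exp Z^1$, where $Z=(Z^1,\Theta)$ takes values in $\R\times\R^{d-1}$, starts from a given point, and solves
\begin{equation}\label{market}
\diff Z_t=b(\Theta_t)\diff t+\sigma(\Theta_t)\diff W_t .
\end{equation}
We assume that $b$ and $\sigma$ are smooth and periodic in each coordinate, and that $\sigma$ is invertible. The rate of return is $\mu=b_1+\frac12(\sigma\sigma^{\top})_{11}$, and we assume $\delta>\max\{0,\max\mu\}$. When $d=1$ there is no factor, and $X^0$ is the geometric Brownian motion of \cite{GZ,HMP}.

The agent holds $y\in(0,\infty)$ shares. A \emph{strategy} is an adapted, right-continuous, nondecreasing process $\xi$ with values in $[0,y]$ and $\xi_{0-}=0$. It counts the shares sold, and the resulting price is $X=X^0\e^{-\lambda\xi}$, with $\lambda>0$. The share with label $u\in[0,y)$ is sold at time $\tau_u=\inf\{t:\xi_t>u\}$. With a cost $\Cs>0$ per share, the expected gain is
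\begin{equation}\label{gain}
J(\xi)=\E\int_0^y \e^{-\delta\tau_u}\big(X^0_{\tau_u}\e^{-\lambda u}-\Cs\big)\diff u,\qquad\text{and}\qquad V=\sup_\xi J(\xi).
\end{equation}
Throughout, a discounted term is zero when the time in it is infinite. Formula \eqref{gain} is the criterion of \cite{GZ,HMP} for selling strategies, written share by share. We do not require the position to be closed eventually. That requirement would not change any supremum below, since a final sale can be added at a remote date.

A \emph{clocked strategy} is a strategy together with stopping times $0=T_0<T_1<\cdots$ tending to infinity, such that $T_{k+1}$ is $\mathcal F_{T_k}$-measurable and $\xi$ is constant on $[T_k,T_{k+1})$. The dates may all be infinite from some index on. We set
\begin{equation}\label{Vc}
\cN(\xi)=\E\sum_{k\ge1}\e^{-\delta T_k},\qquad V_c=\sup_{\xi\ \mathrm{clocked}}\big\{J(\xi)-c\,\cN(\xi)\big\}.
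\end{equation}
This definition lets the agent consult the whole past at each visit. The strategies that we construct use only the current state.

We write $s^\pm=\max\{\pm s,0\}$. The letter $C$ denotes a positive constant that may change from line to line and never depends on the fee.

\subsection{Smooth-fit property of the model}

It is convenient to describe the property that we need in a wider setting. By a \emph{finite-fuel problem} we mean the maximisation, over strategies $\xi$, of a criterion
\[
J(\xi)=\E\bigg[\int_0^\infty \e^{-\delta t}\pi(Z_t,\xi_t)\diff t+\int_0^y \e^{-\delta\tau_u}g(Z_{\tau_u},u)\diff u\bigg],
\]
where
\[
\diff Z_t=b(Z_t,\xi_t)\diff t+\sigma(Z_t,\xi_t)\diff W_t .
\]
Here $\delta>0$, the coefficients $b$ and $\sigma$ are bounded and Lipschitz, and $J$ is assumed well defined, with finite supremum $V$. The matrix $\sigma$ may be degenerate. The value $V_c$ is again given by \eqref{Vc}.

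\begin{definition}\label{SF}
A finite-fuel problem has the \emph{smooth-fit property} if there exist
\begin{itemize}
\item functions $\ell,A\in \mathrm C^2(\R^d)$ with bounded first and second derivatives,
\item Borel functions $q,r$ on $\R^d\times[0,y]$,
\item a nondecreasing function $\omega$ with $\omega(0+)=0$ and $\omega(x)\le C\e^{Cx}$,
\end{itemize}
such that the following conditions hold, where
\[
S=u-\ell(z),\qquad m=(\ell(z)\wedge y-u)^+,\qquad v=|\sigma(z,u)^{\top}\nabla\ell(z)|.
\]
\begin{enumerate}[(i)]
\item For every strategy,
\begin{equation}\label{loss}
V-J(\xi)=\E\bigg[\int_0^\infty \e^{-\delta t}r(Z_t,\xi_t)\diff t+\int_0^y \e^{-\delta\tau_u}q(Z_{\tau_u},u)\diff u\bigg].
\end{equation}
\item $|q-A(S^+)^2|\le\omega(|S|)(S^+)^2$ and $|r-Av^2m|\le\omega(|S|)\,m$.
\item $C^{-1}\le A\le C$, \ $v\ge C^{-1}$, \ $q\ge C^{-1}(S^+\wedge1)^2$ and $r\ge C^{-1}m$.
\end{enumerate}
\end{definition}

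Thus $\ell(z)$ is the number of shares that ought to have been sold in state $z$, $q$ is the loss from selling too early, and $r$ is the rate of loss from selling too late. For a classical value function, $q$ and $r$ are the two terms of the Hamilton--Jacobi--Bellman equation, and \eqref{loss} is the usual verification identity. Condition (ii) says that $q$ leaves zero quadratically at the free boundary $S=0$, and that $r$ does so linearly, with the matching coefficient.

We shall assume that the problem starts in the waiting region, that is, $\ell(Z_0)\le0$. The state equation with the feedback
\begin{equation}\label{star}
\xi^*_t=\Gamma_t(Z^*),\qquad \Gamma_t(Z):=y\wedge\sup_{t'\le t}\ell(Z_{t'})^+,
\end{equation}
has a unique solution, because $\Gamma$ is Lipschitz for the uniform norm. Both terms in \eqref{loss} vanish for $\xi^*$, so it is optimal. Define
\begin{equation}\label{Lambda}
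\Lambda=\E\int_0^\infty \e^{-\delta t}A(Z^*_t)^{1/3}\diff\xi^*_t .
\end{equation}
This number is finite. It is positive because $\ell(Z^*)$ has bounded drift and volatility bounded away from zero.

For the market model the smooth-fit property is not an extra assumption.

\begin{proposition}\label{marketSF}
The model \eqref{market}--\eqref{gain} has the smooth-fit property. More precisely, there is a smooth periodic function $F>0$ such that $a_0:=(\delta-\mu)F-\delta\Cs$ is positive and, for $z=(z_1,\theta)$,
\[
\ell(z)=\frac{z_1-\ln F(\theta)}{\lambda},\qquad A(z)=\frac{\lambda^2a_0(\theta)}{\varsigma(\theta)^2},\qquad\text{where}\quad \varsigma=|\sigma^{\top}\nabla(z_1-\ln F)|.
\]
\end{proposition}

In this model the condition $\ell(Z_0)\le0$ entails no loss of generality. By formula \eqref{share} in the Appendix, the shares with labels below $\ell(Z_0)$ are best sold at time zero, with or without the fee. After that sale either no shares remain or the price is on the barrier.

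\section{The limiting Bellman equation and optimal clocks}\label{HJB}

Until Section \ref{given}, we fix a finite-fuel problem with the smooth-fit property and with $\ell(Z_0)\le0$. Put
\[
h=c^{1/3},\qquad \vartheta(z,u)=A(z)^{1/3}v(z,u).
\]
Near the free boundary, let us measure shares in units of $hA^{-1/3}$, time in units of $h^2/\vartheta^2$, and money in units of $c$. Formally, $S$ then becomes a standard Brownian motion that the agent pushes upwards by selling. At position $s$, a sale costs $(s^+)^2$ per share and waiting costs $s^-$ per unit of time. Each visit costs $1$. We first solve the Bellman equation of this limiting problem, and then justify the passage to the limit.

\subsection{Construction of a solution to the limiting equation}

Let $B$ be a standard Brownian motion on the line, and set
\[
Q(s)=\tfrac13(s^+)^3,\qquad I(s,\Delta)=\E\int_0^\Delta(s+B_t)^-\diff t,\qquad P_\Delta f(s)=\E f(s+B_\Delta).
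\]
The choices of the waiting time and of the sale are described by the operators
\begin{align*}
\cT f(s)&=\inf_{\Delta\ge0}\big\{1+I(s,\Delta)+P_\Delta f(s)\big\},\\
\cH f(s)&=\inf_{s'\ge s}\big\{Q(s')-Q(s)+\cT f(s')\big\}.
\end{align*}

\begin{proposition}\label{cell}
There is exactly one real number $\kappa$ for which the problem
\begin{equation}\label{bellman}
\Psi=\cH\Psi,\qquad \Psi(0)=0,\qquad \lim_{s\to\infty}\Psi(s)/s=-\kappa
\end{equation}
has a nonincreasing solution $\Psi:\R\to\R$. It satisfies $\kappa\ge(9/4)^{1/3}$.

Any such $\Psi$ is locally Lipschitz and vanishes on $(-\infty,0]$. There are Borel functions $p(s)\ge s^+$ and $w(s)>0$ such that
\begin{equation}\label{selector}
\Psi(s)=Q(p(s))-Q(s)+1+I(p(s),w(s))+P_{w(s)}\Psi(p(s)),
\end{equation}
and $p$, $w$ and $1/w$ are bounded on every half-line $(-\infty,R]$.
\end{proposition}

We fix such $\Psi$, $p$ and $w$. In the limiting problem an agent who finds the position $s$ moves it to $p(s)$ and returns after a time $w(s)$. Far from the barrier we shall instead use the waiting time $s^{3/2}$, whose cost is controlled by the function
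\[
\psi(s)=32\sqrt{1+s^+}.
\]

\subsection{Verification of the expansion}

For $\eta>0$ choose a smooth odd function $\chi$ with $0\le\chi'\le1$, with $\chi(x)=x$ for $|x|\le\eta$, and with $\chi'(x)=0$ for $|x|\ge2\eta$. The truncated distance to the free boundary is
\[
D(z,u)=\chi\big(A(z)^{1/3}(u-\ell(z))\big).
\]
It is bounded, and so are its derivatives of order at most two. Moreover $D_u\ge0$, and $D_u=A^{1/3}$ on the free boundary. Constants may depend on $\eta$.

In the next three lemmas the number $u$ of shares sold is held fixed, $Z$ starts from an arbitrary point $z$, and we write
\[
D_t=D(Z_t,u),\qquad s=D_0/h,\qquad \tilde r=\vartheta^2D^-.
\]
Functions under a time integral are evaluated at $(Z_{t'},u)$. The first two lemmas concern the two kinds of wait used by our strategy.

\begin{lemma}\label{short}
Fix $K>0$ and a Lipschitz function $f$, and put $\Delta=\vartheta(z,u)^2t/h^2$. The following hold as $h\to0$, uniformly in $(z,u)$ and in $t\le Kh^2$.
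\begin{enumerate}[(a)]
\item $\E f(D_t/h)=P_\Delta f(s)+o(1)$ for $|s|\le h^{-1/2}$. If $f$ is affine near $-\infty$ and near $+\infty$, this holds for all $s$.
\item $\E\int_0^t \e^{-\delta t'}\tilde r\diff t'=h^3\big[(1+o(1))I(s,\Delta)+o(1)\big]$.
\item $\E\int_0^t r\diff t'\le h^3\big[I(s,\Delta)+o(1)\big]$ for $0\le s\le K$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{long}
If $h$ is small, $s\ge1$ and $t=h^2s^{3/2}/\vartheta(z,u)^2$, then
\[
h^{-3}\,\E\int_0^t r\diff t'+\E\psi(D_t/h)\le\psi(s)-4+C\big(s^{-1/4}+D_0\big).
\]
\end{lemma}

The third lemma supplies the test function for the lower bound. It applies to every sale and every waiting time.

\begin{lemma}\label{sub}
For each $\eps\in(0,1)$ there is a Lipschitz function $f$, bounded above on $\R$ and bounded on $[0,\infty)$, such that
\begin{equation}\label{subtrade}
(\kappa-\eps)(s_2-s_1)\le Q(s_2)-Q(s_1)+\cT f(s_2)-f(s_1)\qquad\text{for all }s_1\le s_2 .
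\end{equation}
Moreover, for each $\eta$ and all sufficiently small $h$,
\begin{equation}\label{subwait}
h^3\big(\cT f(s)-\eps\big)\le\E\bigg[(1+\eps)\int_0^t \e^{-\delta t'}\tilde r\diff t'+h^3\e^{-\delta t}\big(1+f(D_t/h)\big)\bigg]
\end{equation}
for all $(z,u)$ and all $t\in(0,\infty]$.
\end{lemma}

Finally, a strategy with a small loss sells where $\xi^*$ does. For $y_1\in(0,y]$ put
\[
\Lambda_{y_1}(\xi)=\E\int_0^{y_1}\e^{-\delta\tau_u}D_u(Z_{\tau_u},u)\diff u .
\]

\begin{lemma}\label{stable}
If $J(\xi^n)\to V$, then $\Lambda_{y_1}(\xi^n)\to\Lambda_{y_1}(\xi^*)$. Moreover, $\Lambda_{y_1}(\xi^*)$ does not depend on $\eta$, and it tends to $\Lambda_y(\xi^*)=\Lambda$ as $y_1\uparrow y$.
\end{lemma}

We can now define the strategy. Take $\eta=1$, fix $\eps\in(0,1)$ and $M>0$, and let
\[
\cE=\{s:\Psi(s)+(\kappa+\eps)s\le M+\psi(s)\}.
\]
By \eqref{bellman}, this set is bounded above. It contains any given half-line $(-\infty,s_1]$ once $M$ is large. At a date at which the state is $z$ and $u<y$ shares have been sold, the agent computes $s=D(z,u)/h$ and acts as follows.
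\begin{itemize}
\item If $s\in\cE$, she sets $u'=\ell(z)+hA(z)^{-1/3}p(s)$. If $u'\ge y$, she sells all her shares and makes no further visit. Otherwise she sells $u'-u$ shares and waits for a time $h^2w(s)/\vartheta(z,u')^2$.
\item If $s\notin\cE$, she sells nothing and waits for a time $h^2s^{3/2}/\vartheta(z,u)^2$.
\end{itemize}
For small $h$, in the first case $u'\ge u$ and $D(z,u')=hp(s)$. All waits lie between $h^2/C$ and $C\sqrt h$, and each begins with $S\ge0$. We denote this clocked strategy by $\xi^{c}$.

\begin{theorem}[Two-thirds law]\label{main}
Consider a finite-fuel problem with the smooth-fit property and with $\ell(Z_0)\le0$. Let $\kappa$ be the constant of Proposition \ref{cell}, and let $\Lambda$ be given by \eqref{Lambda}. Then
\[
\lim_{c\to0}\frac{V-V_c}{c^{2/3}}=\kappa\Lambda .
\]
Furthermore, for each $\eps\in(0,1)$ and each sufficiently large $M$,
\begin{equation}\label{upper}
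\limsup_{c\to0}\frac{V-J(\xi^c)+c\,\cN(\xi^c)}{c^{2/3}}\le\frac{\kappa+\eps}{1-\eps}\,\Lambda .
\end{equation}
In particular, \eqref{intro} holds in the model \eqref{market}--\eqref{gain} whenever $X^0_0\le F(\Theta_0)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let
\[
f(s)=\min\{\Psi(s)+(\kappa+\eps)s,\ M+\psi(s)\}.
\]
This function is Lipschitz, and
\begin{equation}\label{fbounds}
-Ch^3-(\kappa+\eps)h^2D^-\le h^3f(D/h)\le Ch^{5/2}.
\end{equation}
Consider a date at which $\xi^c$ moves from $u$ to $u'<y$ and then waits for a time $t$. Let $s=D(z,u)/h$, and let
\[
L=\int_u^{u'}q(z,x)\diff x+\E\int_0^t \e^{-\delta t'}r(Z_{t'},u')\diff t'+h^3\e^{-\delta t}
\]
be the cost of this step, including the next fee. We claim that, for $M$ large and $h$ small,
\begin{multline}\label{step}
(1-\eps)L+h^3\e^{-\delta t}\,\E f\big(D(Z_t,u')/h\big)\\
\le h^3f(s)+(\kappa+\eps)h^2\big(D(z,u')-D(z,u)\big)+Ch^{5/2}(1-\e^{-\delta t}).
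\end{multline}

Suppose that $s\in\cE$, and write $p=p(s)$ and $w=w(s)$. By Definition \ref{SF}(ii), the sale costs $h^3(Q(p)-Q(s)+o(1))$. By Lemma \ref{short}(a) and (c), the left side of \eqref{step}, divided by $h^3$, is at most
\[
Q(p)-Q(s)+I(p,w)+1-\eps+P_wf(p)+o(1).
\]
Since $P_wf(p)\le P_w\Psi(p)+(\kappa+\eps)p$, equation \eqref{selector} bounds this by
\[
f(s)+(\kappa+\eps)(p-s)-\eps+o(1).
\]
The error is uniform over $s\in\cE$, so \eqref{step} follows.

Suppose that $s\notin\cE$. Then $u'=u$ and $f(s)=M+\psi(s)$, while $f\le M+\psi$ everywhere. By Lemma \ref{long}, the left side of \eqref{step} is at most
\[
h^3\big[f(s)-3+C_1(s^{-1/4}+D(z,u))\big],
\]
with $C_1$ independent of $M$. Take $M$ so large that $s\ge1$ and $C_1s^{-1/4}\le1$ outside $\cE$. If $C_1D(z,u)\le1$, then \eqref{step} holds. Otherwise $t\ge\sqrt h/C$, and the excess, which is at most $Ch^3$, is covered by the last term of \eqref{step}. This proves the claim.

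Let $T_\nu$ be the date of the sale that closes the position, with $T_\nu=\infty$ if there is none. That sale costs $O(h^3)$. Multiply \eqref{step} at the $k$th date by $\e^{-\delta T_k}$, sum over $k<\nu\wedge n$, take expectations, and let $n\to\infty$. Using \eqref{loss} and \eqref{fbounds}, we obtain
\begin{multline*}
(1-\eps)\big(V-J(\xi^c)+c\,\cN(\xi^c)\big)\\
\le(\kappa+\eps)h^2\Big(\Lambda_y(\xi^c)+\E\big[\e^{-\delta T_\nu}D(Z_{T_\nu},\xi^c_{T_\nu-})^-\big]\Big)+Ch^{5/2}.
\end{multline*}
The last wait began with $S\ge0$ and lasted at most $C\sqrt h$. Hence the bounded variable $D(Z_{T_\nu},\xi^c_{T_\nu-})^-$ is at most a constant times an increment of $Z$ over an interval of that length. Since $b$ and $\sigma$ are bounded, the modulus of continuity of $Z$ on bounded time intervals tends to zero in probability, uniformly over strategies. Large values of $T_\nu$ are handled by the discount factor, so the expectation tends to zero. As $\Lambda_y(\xi^c)\le C$, it follows that $J(\xi^c)\to V$. Lemma \ref{stable} now gives \eqref{upper}.

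\emph{Lower bound.} Fix $\eps\in(0,1\wedge y)$, put $y_1=y-\eps$, and take $f$ from Lemma \ref{sub}. We choose $\eta$ so small that
\begin{equation}\label{compare}
(D^+)^2D_u\le(1+\eps)q\quad\text{and}\quad \tilde r\le(1+\eps)r\qquad\text{for }u\le y_1 .
\end{equation}
To see that this is possible, note that $|D|\le A^{1/3}|S|$ and $D_u\le A^{1/3}$, and that $m=S^-$ when $u\le y_1$ and $|S|\le\eps$. By Definition \ref{SF}(ii), both inequalities therefore hold when $|S|\le\eta'$, for some $\eta'\in(0,\eps)$ independent of $\eta$. If $|S|>\eta'$ and $\eta$ is small, then $D_u=0$. If $S<-\eta'$, then $r\ge\eta'/C$, whereas $\tilde r\le2\eta\sup\vartheta^2$.

Let $\xi$ be any clocked strategy. Put $u_{-1}=0$, $u_k=\xi_{T_k}\wedge y_1$ and $\nu=\inf\{k:u_k=y_1\}$, and let
\[
s_k=D(Z_{T_k},u_{k-1})/h,\qquad s_k'=D(Z_{T_k},u_k)/h .
\]
By \eqref{subtrade} and \eqref{compare},
\begin{equation}\label{onetrade}
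(\kappa-\eps)h^2\int_{u_{k-1}}^{u_k}D_u(Z_{T_k},u)\diff u\le(1+\eps)\int_{u_{k-1}}^{u_k}q(Z_{T_k},u)\diff u+h^3\big(\cT f(s_k')-f(s_k)\big).
\end{equation}
Multiply by $\e^{-\delta T_k}$ and sum over $k\le\nu\wedge n$. The last terms add up to $h^3$ times
\[
-f(s_0)+\e^{-\delta T_{\nu\wedge n}}\cT f(s'_{\nu\wedge n})+\sum_{k<\nu\wedge n}\Big(\e^{-\delta T_k}\cT f(s_k')-\e^{-\delta T_{k+1}}f(s_{k+1})\Big).
\]
The first two terms here are at most $C$, because $s_0\ge0$ and $\cT f\le1+\sup f$. For $k<\nu$, both $\xi_{T_k}=u_k$ and $T_{k+1}-T_k$ are known at time $T_k$. We may therefore apply \eqref{subwait} conditionally on $\mathcal F_{T_k}$ to each term of the sum. Using \eqref{compare} and \eqref{loss}, and letting $n\to\infty$, we get
\begin{equation}\label{lower}
(\kappa-\eps)h^2\Lambda_{y_1}(\xi)\le(1+\eps)^2\big(V-J(\xi)+c\,\cN(\xi)\big)+Ch^3 .
\end{equation}

Apply this to strategies that attain $V_c$ to within $c$. By the upper bound, their gains tend to $V$. Lemma \ref{stable} and \eqref{lower} give
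\[
\liminf_{c\to0}c^{-2/3}(V-V_c)\ge\frac{\kappa-\eps}{(1+\eps)^2}\,\Lambda_{y-\eps}(\xi^*).
\]
Letting $\eps\to0$ here and in \eqref{upper} proves the limit. The last assertion follows from Proposition \ref{marketSF}.
\end{proof}

The theorem also determines how often the agent visits the market, and what she can achieve with a budget of visits.

\begin{corollary}\label{budget}
Under the assumptions of Theorem \ref{main}, any clocked strategies that attain $V_c$ up to $o(c^{2/3})$ satisfy
\[
\cN\sim\tfrac23\kappa\Lambda c^{-1/3},\qquad V-J\sim\tfrac13\kappa\Lambda c^{2/3}.
\]
Moreover,
\[
\lim_{N\to\infty}N^2\inf\big\{V-J(\xi):\xi\text{ clocked},\ \cN(\xi)\le N\big\}=\tfrac4{27}(\kappa\Lambda)^3 .
\]
\end{corollary}

\begin{proof}
The same strategies can be used when the fee is $\rho c$. Theorem \ref{main} thus gives
\[
(\rho-1)c\,\cN\ge\kappa\Lambda c^{2/3}\big(\rho^{2/3}-1+o(1)\big)\qquad\text{for each }\rho>0.
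\]
Letting $\rho\to1$ from both sides proves the first two relations.

If $\cN(\xi)\le N$, then $V-J(\xi)\ge V-V_c-cN$. The choice $c^{1/3}=2\kappa\Lambda/(3N)$ gives the lower bound in the last formula. For the upper bound, take nearly optimal strategies for $c^{1/3}=2\rho\kappa\Lambda/(3N)$ with $\rho>1$. They respect the budget for large $N$, and their loss is asymptotic to $\frac4{27}\rho^2(\kappa\Lambda)^3N^{-2}$. Now let $\rho\downarrow1$.
\end{proof}

\subsection{Comparison with given clocks}\label{given}

Let $d=1$ in \eqref{market}, so that the unaffected price is a geometric Brownian motion, and let $x=X_0^0$. Let $n>1$ be the positive root of $\frac12\sigma^2n(n-1)+\mu n=\delta$. The barrier is $F=n\Cs/(n-1)$; see \cite{GZ}. Hence $a_0=\frac12\sigma^2n\Cs$ and $A=\frac12\lambda^2n\Cs$. For $x\le F$ we have $\E\,\e^{-\delta\tau^*_u}=(x\e^{-\lambda u}/F)^n$, and Theorem \ref{main} reads
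\begin{equation}\label{GBM}
V-V_c\sim\kappa\bigg(\frac{n\Cs\lambda^2c^2}{2}\bigg)^{1/3}\Big(\frac xF\Big)^n\,\frac{1-\e^{-\lambda ny}}{\lambda n}.
\end{equation}

Call a clocked strategy \emph{exogenous} if, until the position is closed, its dates are those of a sequence independent of $W$. The agent may know this sequence in advance.

\begin{proposition}\label{exo}
In the geometric Brownian model with $x\le F$, there is $C>0$ such that every exogenous strategy satisfies
\[
V-J(\xi)+c\,\cN(\xi)\ge\sqrt c/C\qquad\text{for all }c\in(0,1].
\]
\end{proposition}

\begin{remark}
The order $\sqrt c$ is attained by the Poisson clock. For a clock of rate $\gamma$, the barrier found in \cite{HMP} expands as $F_\gamma=F(1-|\sigma|/\sqrt{2\gamma}+O(1/\gamma))$. For $x<F$, the formula for the value given there then shows that the loss before fees is asymptotic to $\sigma^2n(n-1)V/(4\gamma)$. The fees are at most $c\gamma/\delta$, so one can take $\gamma=c^{-1/2}$.
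\end{remark}

\begin{remark}
In the model with factors, the strategy $\xi^c$ measures the distance from the log-price to the log-barrier in units of $(\lambda c\varsigma^2/a_0)^{1/3}$, and time in units of $(\lambda c/(a_0\varsigma))^{2/3}$. Both are evaluated at the last observed value of $\Theta$. Near the barrier, the market enters the clock only through these two units, since $p$ and $w$ are the same in every model.
\end{remark}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the technical results}

\begin{proof}[Proof of Proposition \ref{marketSF}]
We use the classical reduction of a monotone control problem to stopping problems \cite{KS}.

\emph{A single share.} Let $\cL$ be the generator of $Z$, and put
\[
g_0(z)=\e^{z_1}-\Cs,\qquad a=(\delta-\cL)g_0=(\delta-\mu(\theta))\e^{z_1}-\delta\Cs .
\]
Since $\delta>\max\{0,\max\mu\}$, Dynkin's formula for $g_0$ holds for all stopping times $\tau\le\infty$. Thus
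\[
U(z):=\sup_\tau\E_z\big[\e^{-\delta\tau}g_0(Z_\tau)\big]-g_0(z)=\sup_\tau\E_z\int_0^\tau \e^{-\delta t}(-a(Z_t))\diff t .
\]
It follows that $0\le U\le\Cs$, that $U$ is periodic in $\theta$ and nonincreasing in $z_1$, and that $U>0$ where $a<0$. By the standard theory of optimal stopping and of the obstacle problem \cite{Kr,Fr}, $U$ is locally $\mathrm C^{1,1}$ and $(\cL-\delta)U=a1_{\{U>0\}}$ almost everywhere. The It\^o--Krylov formula gives, for every $\tau$,
\begin{equation}\label{share}
(U+g_0)(z)-\E_z\big[\e^{-\delta\tau}g_0(Z_\tau)\big]=\E_z\bigg[\e^{-\delta\tau}U(Z_\tau)+\int_0^\tau \e^{-\delta t}(a1_{\{U=0\}})(Z_t)\diff t\bigg].
\end{equation}

\emph{The barrier.} Take $\alpha>1$ so close to $1$ that $(\cL-\delta)\e^{\alpha z_1}\le0$, and that $a\ge0$ whenever $\e^{z_1}\ge\bar x:=\alpha\Cs/(\alpha-1)$. Consider the function equal to $(\bar x-\Cs)(\e^{z_1}/\bar x)^\alpha$ for $\e^{z_1}\le\bar x$, and to $g_0$ elsewhere. It is a nonnegative $\mathrm C^1$ supersolution that dominates $g_0$. Hence $U=0$ for $\e^{z_1}\ge\bar x$, and
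\[
\{U=0\}=\{z_1\ge\beta(\theta)\}
\]
for a bounded periodic function $\beta$.

On $\{a<0\}$, a domain with smooth boundary, $U$ is a positive supersolution. Since $\nabla U=0$ wherever $U=0$, Hopf's lemma shows that $U$ does not vanish on $\{a=0\}$. Therefore $a>0$ on $\{U=0\}$.

Next choose $z_*$ such that $a<0$ for $z_1\le z_*$. The set $O=\{U>0,\ z_1>z_*\}$ is bounded modulo the periods. On $\{U>0\}$, the function $U_1=-\partial_1U\ge0$ satisfies
\[
(\delta-\cL)U_1=(\delta-\mu)\e^{z_1}>0,
\]
so it is positive there. In particular it has a positive minimum on $\{z_1=z_*\}$. For $i\ge2$, the function $(\delta-\cL)\partial_iU$ is bounded on $O$, because $U$ is $\mathrm C^{1,1}$. Both $U_1$ and $\partial_iU$ vanish on the free boundary. The maximum principle gives $|\partial_iU|\le CU_1$ on $O$. Thus $U$ is nonincreasing along a cone of directions around the first coordinate vector $e_1$, in the region $z_1>z_*$. Consequently $\beta$ is Lipschitz.

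We now use the following theorem of Caffarelli \cite{Ca} and Kinderlehrer and Nirenberg \cite{KN}; see also \cite[Chapter 2]{Fr}. Let $U\ge0$ be a $\mathrm C^{1,1}$ solution of $(\cL-\delta)U=a1_{\{U>0\}}$, where $\cL$ is elliptic and all data are smooth. Consider a free boundary point at which $a>0$ and $\{U=0\}$ has positive Lebesgue density. Near that point the free boundary is a smooth hypersurface, and $U$ is smooth up to it from the side $\{U>0\}$. (For $d=1$ this is elementary.)

The theorem applies at every point of the Lipschitz graph of $\beta$. So $F=\e^\beta$ is smooth, and $U=\hat A(z)(\beta(\theta)-z_1)^2$ for $z_1\le\beta(\theta)$, with $\hat A$ smooth. On the graph, the equation for $U$ gives $\hat A\varsigma^2=a=a_0>0$.

\emph{The smooth-fit property.} Apply \eqref{share} to the process $Z-\lambda ue_1$ and the time $\tau_u$, and integrate over $u\in[0,y]$. The right side becomes that of \eqref{loss}, with
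\[
q(z,u)=U(z-\lambda ue_1),\qquad r(z,u)=\int_u^y a(z-\lambda u'e_1)1_{\{u'\le\ell(z)\}}\diff u' .
\]
It is nonnegative and vanishes for the strategy \eqref{star}. Hence the constant on the left is $V$, which proves (i).

We have $v=\varsigma/\lambda$, so $Av^2=a_0$. For $u\le u'\le\ell(z)$,
\[
0\le a(z-\lambda u'e_1)-a_0(\theta)\le C(\e^{\lambda|S|}-1).
\]
This gives the conditions on $r$. Those on $q$ follow from the form of $U$ near the graph, its boundedness, and its monotonicity in $z_1$. All bounds are uniform by periodicity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cell}]
The operator $\cH$ is monotone and commutes with the addition of constants. If $f$ is nonincreasing, so is $\cT f$, and the definition of $\cH$ then gives
\begin{equation}\label{lip}
0\le\cH f(s)-\cH f(s')\le Q(s')-Q(s)\qquad\text{for }s\le s'.
\end{equation}
We shall also use the bound
\begin{equation}\label{taylor}
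\big|\psi(s+x)-\psi(s)-\psi'(s)x-\tfrac12\psi''(s)x^2\big|\le C|x|^3s^{-5/2},\qquad s\ge1,\ x\in\R .
\end{equation}
For $|x|\le s/2$ this is Taylor's formula, and for $|x|>s/2$ each term on the left obeys the bound. As $s\to\infty$, we have $\frac12\psi''(s)s^{3/2}\to-4$ and $I(s,s^{3/2})\to0$. So there is $s_*\ge1$ with
\begin{equation}\label{guard}
3+I(s,s^{3/2})+P_{s^{3/2}}\psi(s)\le\psi(s)\qquad\text{for }s\ge s_* .
\end{equation}

\emph{Supersolutions.} For $R>0$, call a Borel function $f:\R\to[0,\infty)$ an \emph{$R$-supersolution} if $f\ge\cH f$ on $(-\infty,R)$. For $\rho>1$, $K\ge0$ and $R>s_*$, consider
\[
\varphi(s)=K(\rho R-s\vee s_*)^++\psi(s).
\]
Its first term is at most $K(\rho R-s)+K(s-\rho R)^+$. Also $\E(B_{R^{3/2}}-(\rho-1)R)^+\to0$ as $R\to\infty$. Taking $s'=s$ and $\Delta=s^{3/2}$, and using \eqref{guard}, we find that
\begin{equation}\label{phi}
\varphi\ge\cH\varphi\quad\text{on }[s_*,R)
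\end{equation}
for all large $R$, uniformly for bounded $K$.

For $s<s_*$, take $s'=s_*$ and $\Delta=1$. For fixed $K$ and large $R$ this gives
\[
\cH\varphi(s)\le K(\rho R-s_*)-K/\sqrt{2\pi}+C,
\]
with $C$ independent of $K$. So, for one sufficiently large $K$ and all large $R$, the function $\varphi$ is an $R$-supersolution. It is then also one for every smaller value of $R$.

\emph{The smallest supersolution.} If $f$ is an $R$-supersolution, so is the nonincreasing function $s\mapsto\inf_{s'\le s}f(s')$, by monotonicity and \eqref{lip}. Hence the pointwise infimum $\Psi_R$ of all $R$-supersolutions is nonincreasing, and is itself an $R$-supersolution. So is $1_{(-\infty,R)}\cH\Psi_R$. By minimality,
\[
\Psi_R=\cH\Psi_R\quad\text{on }(-\infty,R),\qquad \Psi_R(0)\le C(1+R).
\]
By \eqref{lip}, $\Psi_R$ is constant on $(-\infty,0]$.

We have the following comparison rule. Suppose that $f\ge0$, and that at each $s<R$ either $f(s)\ge\cH f(s)$ or $f(s)\ge\Psi_R(s)$. Then $f\wedge\Psi_R$ is an $R$-supersolution, so $\Psi_R\le f$.

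Apply this rule first to $f=\Psi_s+\Psi_R(s)$, for a fixed $s>0$, and evaluate at $0$. This gives
\begin{equation}\label{below}
\Psi_R(s)-\Psi_R(0)\ge-\Psi_s(0)\ge-C(1+s).
\end{equation}
Apply it next to $\varphi$ with $K=\Psi_R(0)/(\rho R-s_*)$. This $K$ is bounded, $\varphi\ge\Psi_R$ on $(-\infty,s_*)$, and \eqref{phi} holds. So, for large $R$,
\begin{equation}\label{above}
\Psi_R(s)-\Psi_R(0)\le-\frac{\Psi_R(0)}{\rho R-s_*}(s-s_*)+\psi(s)\qquad\text{for }s_*\le s\le R .
\end{equation}

\emph{Passage to the limit.} Let $\kappa=\limsup_{R\to\infty}\Psi_R(0)/R$, and choose $R_j\to\infty$ along which this upper limit is attained. By \eqref{lip}, we may assume that $\Psi_{R_j}-\Psi_{R_j}(0)$ converges locally uniformly to a nonincreasing function $\Psi$. By \eqref{below}, $\liminf_{s\to\infty}\Psi(s)/s\ge-\kappa$. By \eqref{above}, $\limsup_{s\to\infty}\Psi(s)/s\le-\kappa/\rho$ for every $\rho>1$. Thus $\Psi(s)/s\to-\kappa$.

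For $s'\ge0$, the function $Q(s')+I(s',\Delta)$ is continuous and homogeneous of degree three in $(s',\sqrt\Delta)$, and it vanishes only at the origin. It is therefore at least $(s'+\sqrt\Delta)^3/C$. Consequently, for functions with $-C(1+s^+)\le f\le0$ and for $s$ in a bounded subset of $[0,\infty)$, the infimum defining $\cH f(s)$ can be restricted to a fixed compact set of pairs $(s',\Delta)$. On this set $P_\Delta(\Psi_{R_j}-\Psi_{R_j}(0))(s')$ converges uniformly to $P_\Delta\Psi(s')$. Hence $\Psi=\cH\Psi$ on $[0,\infty)$, and by \eqref{lip} on the whole line.

\emph{Minimisers.} Let $\Psi$ now be any nonincreasing solution of \eqref{bellman}. By \eqref{lip}, it is locally Lipschitz and vanishes on $(-\infty,0]$. By the preceding paragraph, minimisers $(s',\Delta)$ exist for each $s\ge0$, and the set of triples $(s,s',\Delta)$ so obtained with $s\in[0,R]$ is compact. None has $\Delta=0$, since by \eqref{lip} that would give
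\[
\Psi(s)=1+Q(s')-Q(s)+\Psi(s')\ge1+\Psi(s).
\]
Let $(p(s),w(s))$ be the lexicographically smallest minimiser for $s\ge0$, and put $(p(s),w(s))=(p(0),w(0))$ for $s<0$. These functions have the stated properties.

\emph{Uniqueness and the lower bound on $\kappa$.} Suppose that $G$ is continuous, has polynomial growth, and satisfies
\begin{equation}\label{Gsub}
G(s)\le Q(s')-Q(s)+1+I(s',\Delta)+P_\Delta G(s')\qquad\text{for }s'\ge s^+,\ \Delta>0 .
\end{equation}
By \eqref{selector}, $(\Psi-G)(s)\ge P_{w(s)}(\Psi-G)(p(s))$. As the Gaussian density is positive, $\Psi-G$ cannot attain its minimum unless it is constant. If $G$ were a nonincreasing solution of \eqref{bellman} with a larger $\kappa$, then $\Psi-G$ would vanish on $(-\infty,0]$ and tend to $+\infty$ at $+\infty$. This is impossible, so $\kappa$ is unique.

Finally, let $\kappa_0=(9/4)^{1/3}$, and put
\[
G_0(s)=-\tfrac13(s^-)^3-\kappa_0s,\qquad G_1(s)=\int_s^\infty(\kappa_0-x^2)^+\diff x,\qquad G=G_0-G_1 .
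\]
It\^o's formula gives $I(\cdot,\Delta)+P_\Delta G_0=G_0$. For $s\le s'$,
\[
G_0(s)-G_0(s')-Q(s')+Q(s)=\int_s^{s'}(\kappa_0-x^2)\diff x\le G_1(s).
\]
The function $G_1$ is nonincreasing and $G_1-1$ is odd, so $P_\Delta G_1(s')\le1$ for $s'\ge0$. These three facts give \eqref{Gsub}. If $\kappa<\kappa_0$, then $\Psi-G\to+\infty$ at both ends of the line, which is again impossible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{short}]
The vector field $\sigma^{\top}\nabla_zD$ is bounded and Lipschitz. Let $\bar\vartheta$ be its norm at $(z,u)$. By It\^o's formula there is a standard Brownian motion $B$ such that, for $t\le1$,
\begin{equation}\label{couple}
\|D_t-D_0-\bar\vartheta B_t\|_{L^2}\le Ct,\qquad \|D_t-D_0\|_{L^3}\le C\sqrt t,\qquad |\bar\vartheta-\vartheta(z,u)|\le C|D_0| .
\end{equation}
The last bound follows by differentiating $D$ when $|D_0|<\eta$, and is trivial otherwise. Since $\ell(Z)$ has bounded drift and volatility, we also have
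\begin{equation}\label{tail}
\Prob\big(|\ell(Z_t)-\ell(z)|\ge x\big)\le C\e^{-x^2/(Ct)},\qquad x\ge0,\ t\le1 .
\end{equation}

(a) By \eqref{couple}, $\E f(D_t/h)=\E f(s+\bar\vartheta B_t/h)+O(h)$. If $|s|\le h^{-1/2}$, replacing $\bar\vartheta$ by $\vartheta(z,u)$ changes this by $O(\sqrt h)$. If $|s|>h^{-1/2}$ and $f$ is affine at both ends, then both $\E f(s+\bar\vartheta B_t/h)$ and $P_\Delta f(s)$ equal $f(s)+o(1)$.

(b) The function $\vartheta^2$ is Lipschitz, and $\|D_{t'}^-\|_{L^2}\le\E D_{t'}^-+Ch$ for $t'\le Kh^2$. By the Cauchy--Schwarz inequality,
\[
\E\,\tilde r(Z_{t'},u)=\big(\vartheta(z,u)^2+O(h)\big)\E D_{t'}^-+O(h^2).
\]
Apply (a) to $f(x)=x^-$ and integrate over $t'$.

(c) By Definition \ref{SF}(ii), $r\le\tilde r+(\omega(S^-)+CS^-)S^-$. As $S$ starts from a nonnegative value, $S^-\le|\ell(Z_{t'})-\ell(z)|$ at time $t'$. By \eqref{tail}, the second term has expectation $o(h)$. Now use (b).
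\end{proof}

\begin{proof}[Proof of Lemma \ref{long}]
Since $D$ is bounded, $t\le C\sqrt h\le Cs^{-1/2}$. The initial value of $S$ is at least $hs/C$, and $r\le CS^-\e^{CS^-}$. By \eqref{tail} and the Cauchy--Schwarz inequality,
\[
\E\int_0^t r\diff t'\le Ct^{3/2}\e^{-h^2s^2/(Ct)}\le Ch^3s^{9/4}\e^{-\sqrt s/C}\le Ch^3s^{-1/4}.
\]
By \eqref{couple}, the variable $\zeta=(D_t-D_0)/h$ satisfies
\[
|\E\zeta|\le Chs^{3/2},\qquad \E\zeta^2=s^{3/2}\big(1+O(D_0+\sqrt t)\big),\qquad \E|\zeta|^3\le Cs^{9/4}.
\]
Insert these in \eqref{taylor}. Since $\psi'(s)\le16s^{-1/2}$, $hs=D_0$ and $\frac12\psi''(s)s^{3/2}=-4+O(1/s)$, we get
\[
\E\psi(s+\zeta)\le\psi(s)-4+C(D_0+s^{-1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{sub}]
The derivative of $t\mapsto\E(s+B_t)^-$ lies between $0$ and $t^{-1/2}$. Integrating this function over $[\Delta-\kappa,\Delta]$ gives
\begin{equation}\label{brown}
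I(s,\Delta)-\kappa\,\E(s+B_\Delta)^-\ge-\kappa^2(\Delta-\kappa)^{-1/2}\qquad\text{for }s\in\R,\ \Delta>\kappa .
\end{equation}
For bounded $\Delta$, we have $\E(s+B_\Delta)^-\to0$ uniformly as $s\to\infty$. So there is $\bar s\ge\sqrt\kappa$ such that the left side of \eqref{brown} is at least $-1$ for all $s\ge\bar s$ and all $\Delta\ge0$.

Let $f_0(s)=\Psi(s)+(\kappa-\eps)s$, which tends to $-\infty$ as $s\to+\infty$. Choose $M\ge1$ with $f_0\ge-M$ on $[0,\bar s]$, and define
\[
f=f_0\quad\text{on }(-\infty,0],\qquad f=f_0\vee(-M)\quad\text{on }[0,\infty).
\]
Then $f$ is Lipschitz and bounded above. It is linear on $(-\infty,0]$ and equals $-M$ near $+\infty$. Moreover,
\begin{equation}\label{flow}
f\ge f_0,\qquad f(s)\ge-M-\kappa s^- .
\end{equation}

\emph{Proof of \eqref{subtrade}.} If $f(s_1)=f_0(s_1)$, the inequality follows from $\Psi=\cH\Psi$ and
\[
\cT f(s_2)\ge\cT f_0(s_2)=\cT\Psi(s_2)+(\kappa-\eps)s_2 .
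\]
Otherwise $f(s_1)=-M$ and $s_2\ge s_1\ge\bar s$. Then $Q(s_2)-Q(s_1)\ge\kappa(s_2-s_1)$, and $\cT f(s_2)\ge-M$ by \eqref{flow} and the choice of $\bar s$.

\emph{Proof of \eqref{subwait}.} Choose $K$ so large that, for all $x\in\R$ and all $\Delta\ge K\inf\vartheta^2$,
\begin{equation}\label{twoends}
I(x,\Delta)\ge f(x)+M,\qquad I(x,\Delta)+P_\Delta f(x)\ge-M-\eps/2 .
\end{equation}
The first inequality can be arranged because $f+M$ is bounded above and vanishes near $+\infty$, while $I(\cdot,\Delta)\to\infty$ uniformly on half-lines $(-\infty,R]$. The second follows from \eqref{brown} and \eqref{flow}.

Suppose that $t\le2Kh^2$. Since $|f(D/h)|\le C/h$, the discount factor changes $1+f(D_t/h)$ by $O(h)$. By Lemma \ref{short}(a) and (b), the right side of \eqref{subwait} is at least
\begin{equation}\label{shortlow}
h^3\big[I(s,\Delta)+1+P_\Delta f(s)-o(1)\big],
\end{equation}
uniformly in the starting point. This is at least $h^3(\cT f(s)-\eps)$ for small $h$.

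Suppose that $t>2Kh^2$. We keep only the first and the last $Kh^2$ units of time in the integral. By Lemma \ref{short}(b) and \eqref{twoends}, the first part contributes at least $h^3(f(s)+M-o(1))$. For the last part, together with the terminal term, condition at time $t-Kh^2$ and use \eqref{shortlow} and \eqref{twoends}. The contribution is at least
\[
\e^{-\delta(t-Kh^2)}h^3\big(1-M-\eps/2-o(1)\big)\ge h^3\big(1-M-\eps/2-o(1)\big),
\]
because the bracket is negative. If $t=\infty$ this contribution is zero, and the same bound holds. The sum of the two parts is at least $h^3(1+f(s)-\eps)$ for small $h$. Since $\cT f\le1+f$, this proves \eqref{subwait}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]
Fix $T>0$ and $\rho\in(0,1)$, and consider any strategy. Suppose that $\xi_t>\Gamma_t(Z)+2\rho$ for some $t\le T$. Then the shares with labels in $(\Gamma_t(Z)+\rho,\Gamma_t(Z)+2\rho)$ were sold by time $T$ with $S\ge\rho$. So the second integral in \eqref{loss} is at least $\e^{-\delta T}\rho^3/C$. For $\xi^n$, the probability of this event therefore tends to zero.

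In the other direction, let $\operatorname{osc}_\rho$ be the largest increment of $\ell(Z)$, in absolute value, over subintervals of $[0,T]$ of length at most $\rho$. Then
\[
\sup_{t\le T}\big(\Gamma_t(Z)-\xi_t\big)\le\operatorname{osc}_\rho+\frac1\rho\int_0^T m(Z_t,\xi_t)\diff t .
\]
Indeed, for $\rho\le t'\le t$ we bound $\ell(Z_{t'})\wedge y-\xi_t$ by averaging over $[t'-\rho,t']$ and using that $\xi$ is nondecreasing. For $t'<\rho$ we use $\ell(Z_0)\le0$. For $\xi^n$ the integral tends to zero in mean, since $m\le Cr$. Also $\E\operatorname{osc}_\rho\to0$ as $\rho\to0$, uniformly over strategies.

It follows that $\sup_{t\le T}|\xi^n_t-\Gamma_t(Z^n)|\to0$ in probability, and hence in $L^2$. As $b$, $\sigma$ and $\Gamma$ are Lipschitz, Doob's and Gronwall's inequalities give $(Z^n,\xi^n)\to(Z^*,\xi^*)$ uniformly on $[0,T]$, in $L^2$.

Every subsequence thus has a further subsequence along which the convergence is almost surely locally uniform. Along it, $\tau^n_u\to\tau^*_u$ in $[0,\infty]$ for all but countably many $u$. The first assertion follows by bounded convergence. The others hold because $\ell(Z^*_{\tau^*_u})=u$ when $\tau_u^*<\infty$, so that $D_u=A^{1/3}$ at that point.
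\end{proof}

\begin{proof}[Proof of Proposition \ref{exo}]
Condition on the given sequence of dates, and let $j$ be the number of them in $(1,2)$. They cut $[1,2]$ into $j+1$ intervals. Fix $u\in[y/2,y]$, so that $S_t=u-\ell(Z_t)$ is a Brownian motion with drift and $S_0\ge y/2$. Put $\rho=y/8$. To each of the intervals $[t,t+\Delta]$ associate the event
\[
\Big\{\min_{[0,t]}S\ge\rho\sqrt\Delta,\quad S_t\le2\rho\sqrt\Delta,\quad S<0\text{ on }[t+\Delta/2,\,t+\Delta]\Big\}.
\]
By the reflection principle and Girsanov's theorem, the process killed at $\rho\sqrt\Delta$ has, at time $t\in[1,2]$, a density at least $x/C$ at distance $x\le\rho$ from the killing level. So the first two conditions have probability at least $\Delta/C$. Given them, the third has probability at least $1/C$, by scaling. The events are disjoint, since on each of them $S$ first reaches zero inside the corresponding interval.

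On such an event, either $\tau_u\le t$ or $\tau_u\ge t+\Delta$. In the first case the first term on the right of \eqref{share}, for the share $u$, is at least $\Delta/C$. In the second case the second term is. Summing over the intervals and integrating over $u$, we find that the conditional expected loss is at least
\[
C^{-1}\sum\Delta^2\ge C^{-1}(j+1)^{-1}.
\]

Next consider the event that $\ell(Z)\le y/2$ on $[0,2]$, which has positive probability and is independent of the dates. On it, either the position is closed by time $2$, and the second integral in \eqref{loss} is at least $1/C$, or all $j$ fees are paid. Combining the two bounds gives
\[
V-J(\xi)+c\,\cN(\xi)\ge C^{-1}\,\E\Big[\frac1{j+1}+\min\{1,cj\}\Big]\ge\frac{\sqrt c}{2C}.\qedhere
\]
\end{proof}

\end{document}
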